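# Testing all closed connected subgraphs without enumerating them: contiguous samples and $K_{2,t}$ minors

Claude

*Autonomous unpublished manuscript*

## Abstract

Bacterial association studies can test every closed connected subgraph (CCS) of a De Bruijn graph, using Tarone's correction for multiple testing. Existing algorithms obtain the correction factor by visiting each testable CCS, and there can be exponentially many. They do not use the fact that a genome given as a single sequence occupies a connected set of vertices. We ask what this *contiguity* is worth computationally. For $n$ contiguous samples on a $p$-vertex graph with no $K_{2,t}$ minor, we compute the exact correction factor and decide whether any CCS is significant in time $\tilde O(p)\,n^{O(t^2)}$, or alternatively $(np)^{O(t)}$. We also list the significant CCSs with delay $(np)^{O(t)}$. For the one-sided Fisher test, the exponent $O(t)$ is optimal under the Exponential Time Hypothesis, and we classify all minor-closed graph classes. Unless P = NP, the procedure is polynomial on contiguous data exactly when the class excludes some $K_{2,t}$, and on arbitrary data exactly when it excludes some star $K_{1,t}$.

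## 1 Introduction

In bacterial genome-wide association studies, a polymorphic gene appears as a connected set of $k$-mers in a De Bruijn graph [Jaillard et al., 2018]. This suggests testing, for each connected subgraph, whether carrying any of its $k$-mers is associated with a phenotype. Sese et al. [2014] proposed to test the closed connected subgraphs with the correction of Tarone [1990], which Terada et al. [2013] had brought to pattern mining. CALDERA [Roux de Bézieux et al., 2022] made this much faster with a reverse search over the CCSs.

These methods count the testable CCSs by listing them. However, the correction only needs their number, and the user only needs the significant ones. Counting cannot be easy in general: CCSs of a star encode closed itemsets, which are #P-hard to count [Kuznetsov, 2001]. But genomic data have a property that these methods leave unused. A sequence spells a walk in the De Bruijn graph, so its $k$-mers form a connected subgraph. We determine when this property allows Tarone's procedure to be run without enumeration.

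The closest earlier work we know of comes from motion planning, where the property is called color-connectivity. Eiben and Kanj [2017] look for a path that meets few colors. They show that this is NP-hard on color-connected planar graphs of pathwidth 3. They also give a dynamic program for planar graphs, parameterized by the treewidth together with the number of colors met. Like them, we use the fact that a color present on both sides of a separator is present on it. In our setting a subgraph may meet any number of samples, closedness must be enforced, and exact counts are required.

The obstruction turns out to be a $K_{2,t}$ minor, that is, two disjoint connected sets with $t$ common neighbors outside both. A variant site with $t$ alleles between two flanking sequences is an example.

**Contributions.** For contiguous samples on $K_{2,t}$-minor-free graphs, with $t$ fixed, we count the CCSs of each contingency table in polynomial time (Theorem 1). This covers all trees and outerplanar graphs, where enumeration can take exponential time. For the one-sided Fisher test, we prove a matching conditional lower bound on the exponent (Theorem 2). We then show that, among minor-closed classes, contiguity moves the boundary of tractability from $K_{1,t}$ to $K_{2,t}$ (Theorem 3). Proofs are in Supplementary S-1.

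**Notation and goal.** Let $G=(V,E)$ be a connected graph with $p$ numbered vertices. Each of $n\ge2$ samples is a case or a control, and sample $i$ occupies a set $V_i\subseteq V$. The *pattern* of $S\subseteq V$ is $\mathcal I(S)=\{i:V_i\cap S\neq\emptyset\}$. We write $Ne(S)$ for the vertices outside $S$ with a neighbor in $S$, and we identify vertex sets with the subgraphs they induce.

A nonempty connected set $S$ is *closed* if $\mathcal I(v)\not\subseteq\mathcal I(S)$ for all $v\in Ne(S)$. Let $\mathcal C$ be the set of CCSs. Every nonempty connected set $S$ lies in a unique CCS with the same pattern, its *closure*: this is the component of $\{v:\mathcal I(v)\subseteq\mathcal I(S)\}$ containing $S$. A CCS is thus determined by its pattern and one of its vertices, so $|\mathcal C|\le p2^n$.

**Definition 1.** The data are *contiguous* if every $V_i$ is connected or empty.

Our goal is to obtain exactly the output of Tarone's procedure on $\mathcal C$, at a cost that does not depend on the number of testable CCSs. The notation $\tilde O$ hides powers of $\log p$.

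## 2 Counting the testable CCSs of contiguous data

### 2.1 Tarone's procedure only needs counts

Fix a rational level $\alpha\in(0,1/2)$. Suppose that $\mathcal I(S)$ contains $a$ cases and $b$ controls. The one-sided Fisher p-value $p(S)$ is the probability that $a+b$ samples drawn without replacement include at least $a$ cases. Let $p^*(S)$ be its smallest possible value given $a+b$. Define
$$m(k)=|\{S\in\mathcal C:p^*(S)\le\alpha/k\}|,\qquad k_0=\min\{k\ge1:m(k)\le k\}.$$
A CCS is *testable* if $p^*(S)\le\alpha/k_0$ and *significant* if $p(S)\le\alpha/k_0$. We call THRESHOLD the problem of computing $k_0$, and DETECTION that of deciding whether a significant CCS exists.

Put $z_i=\xi$ for a case, $z_i=\eta$ for a control, and $z^J=\prod_{i\in J}z_i$. The polynomial
$$\Phi(\xi,\eta)=\sum_{S\in\mathcal C}z^{\mathcal I(S)}$$
records the number of CCSs for each pair $(a,b)$. It gives $m(k)$, hence $k_0$ by binary search, and it then answers DETECTION. Our algorithms therefore apply to any test whose p-value is a rational number computable in polynomial time from the contingency table, including the two-sided Fisher test.

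Enumeration can be exponentially slow even for contiguous data on a tree. With equally many cases and controls, and $x=\min(|\mathcal I(S)|,n-|\mathcal I(S)|)$, we have
$$p^*(S)=\binom{n/2}{x}\Big/\binom nx\le2^{-x}.\tag{1}$$
Take a star with $r$ leaves and let $L=r+\lceil\log_2(1/\alpha)\rceil$. Put one control on each leaf alone, $L$ controls on the whole star, and $L+r$ cases on no vertex. The CCSs are the $2^r$ sets containing the center. By (1) all are testable, although none is significant.

### 2.2 Few patterns pass through a vertex

A dynamic program must remember which of the samples crossing a separator have been met. There are up to $2^n$ possibilities, even for a separator of one vertex. Excluding $K_{2,t}$ makes this number polynomial.

**Lemma 1.** *Let $G$ have no $K_{2,t}$ minor. Let $s,w$ be distinct vertices, and let $W_1,\dots,W_n$ be connected sets containing $w$. As $S$ ranges over the connected sets with $s\in S$ and $w\notin S$, the set $\{i:S\cap W_i\ne\emptyset\}$ takes at most $(n+1)^{t-1}$ values.*

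The proof builds a minor from a shattered set. This technique was used for balls by Chepoi et al. [2007], and for path systems in $K_{2,t}$-minor-free graphs by Biniaz et al. [2025].

### 2.3 Defining and combining tables

We handle closedness by inclusion–exclusion. For an edge set $F$, let $V(F)$ be the set of its ends. A *marked subgraph* is a pair $(S,F)$ such that $S$ is nonempty and connected, each edge of $F$ has exactly one end in $S$, and $\mathcal I(V(F))\subseteq\mathcal I(S)$. For a given $S$, the possible $F$ are all the subsets of one edge set, which is empty exactly when $S$ is closed. Hence
$$\sum_{F:\,(S,F)\text{ marked}}(-1)^{|F|}=\begin{cases}1&\text{if }S\in\mathcal C,\\0&\text{otherwise.}\end{cases}\tag{2}$$

A *region* is a pair $(D,A)$ with $D\subseteq V$ and $A\subseteq Ne(D)$. The set $A$ stands for $S\cap Ne(D)$. Let $E(D)$ be the set of edges with an end in $D$, and let $\partial D=\mathcal I(Ne(D))$.

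**Definition 2.** A *partial solution* on $(D,A)$ is a pair $(R,F)$ with $R\subseteq D$ and $F\subseteq E(D)$, where each edge of $F$ has exactly one end in $R\cup A$. Put
$$J=\mathcal I(R\cup A),\qquad J^+=\mathcal I(R\cup A\cup V(F)).$$
Let $\Gamma$ be the graph on $R\cup A$ formed by the edges of $E(D)$ with both ends in that set. The partial solution is *valid* if

- (V1) every component of $\Gamma$ meets $A$;
- (V2) $J^+\setminus\partial D=J\setminus\partial D$.

Its *weight* is $(-1)^{|F|}z^{J\setminus\partial D}$. Its *signature* is $(\pi,T,U)$, where $\pi$ is the partition of $A$ given by the components of $\Gamma$, $T=J\cap\partial D$ and $U=J^+\cap\partial D$. The *table* of the region stores, for each signature that occurs, the total weight of the valid partial solutions with that signature.

**Lemma 2.** *For contiguous data, the following operations can be performed on tables. In each, the effect on a partial solution depends on it only through its signature.*

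1. *Union. If $D_1,D_2$ are disjoint with no edge between them, the table of $(D_1\cup D_2,A)$ is obtained from those of $(D_j,A\cap Ne(D_j))$, $j=1,2$.*
2. *Insertion. If $v\in D$ and $D'=D\setminus\{v\}$, the table of $(D,A)$ is obtained from those of $(D',(A\cup\varepsilon)\cap Ne(D'))$, for $\varepsilon\in\{\emptyset,\{v\}\}$.*
3. *Completion at $(D,v)$. The sum of $(-1)^{|F|}z^{\mathcal I(S)}$ over the marked subgraphs with $v\in S\subseteq D$ is obtained from the table of $(D',\{v\}\cap Ne(D'))$.*

Tables can be large, but only the entries that extend to a connected set matter.

**Definition 3.** A partition $\pi$ of $A$ is *$h$-extendable* on $(D,A)$ if there is a connected set $S\not\subseteq D$ such that:

- $S\cap Ne(D)=A$, and $R=S\cap D$ gives the partition $\pi$;
- $Ne(D)\setminus A$ is covered by at most $h$ connected subsets of $V\setminus(D\cup S)$.

**Lemma 3.** *Let the data be contiguous and let $G$ have no $K_{2,t}$ minor. If $\pi$ is $h$-extendable on $(D,A)$, the valid partial solutions with partition $\pi$ have at most $2^{|Ne(D)|}(n+1)^{2h(t-1)}$ signatures.*

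Extendability never has to be tested. All our regions have $|Ne(D)|\le t+2$. To *prune* a table, we delete every entry whose partition occurs in more than $B_h=2^{t+2}(n+1)^{2h(t-1)}$ entries. By Lemma 3, no entry with an $h$-extendable partition is deleted.

### 2.4 A breadth-first order and an adaptive order

We remove a root $s$, then split each remaining component $D$ recursively by removing one vertex at a time. The vertices of $Ne(D)$ have all been removed already, and we order them by age. The next vertex is chosen beside a *pivot*, selected by one of two rules.

- **Rule 1.** The pivot is the oldest vertex of $Ne(D)$.
- **Rule 2.** The pivot is the oldest vertex of $Ne(D)\setminus A$ if there is one, and the oldest vertex of $Ne(D)$ otherwise.

**Algorithm 1** Pruned table of a connected region, with memoized calls

```
1: procedure TABLE(D, A, age order on Ne(D))
2:   v ← lowest-numbered neighbor of the pivot in D
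3:   for ε in {∅, {v}} do
4:     τ[ε] ← table of the empty region
5:     for each component K of D \ {v} do
6:       σ ← TABLE(K, (A ∪ ε) ∩ Ne(K), order with v youngest)
7:       τ[ε] ← Prune(Union(τ[ε], σ))
8:   return Prune(Insertion(τ[∅], τ[{v}]))
```

Rule 1 is a breadth-first search and creates only $p$ sets $D$, but its boundaries may need up to $t+2$ connected sets in Definition 3. Rule 2 depends on the subgraph being counted: once it meets a component of $V\setminus S$, it explores that component before any other. It creates more regions, but $h=1$ suffices. This is what lowers the exponent from $O(t^2)$ to $O(t)$.

**Lemma 4.** *Let $G$ have no $K_{2,t}$ minor.*

1. *Under either rule, every call has $|Ne(D)|\le t+1$.*
2. *Under Rule 2, let $S\ni s$ be connected, and follow the calls obtained by always choosing $\varepsilon=S\cap\{v\}$. At each of them, $(Ne(D)\cup\{v\})\setminus S$ lies in a connected or empty set disjoint from $S\cup(D\setminus\{v\})$.*

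Part 1 is a form of the known fact that these graphs have treewidth $O(t)$ [Bodlaender et al., 1997].

**Theorem 1.** *Given $t$ and contiguous data on a graph with no $K_{2,t}$ minor, one can compute $\Phi$, and solve THRESHOLD and DETECTION, in time*
$$\min\left\{\tilde O(p)\,n^{O(t^2)},\ (np)^{O(t)}\right\}.$$
*The significant CCSs can be listed with delay $(np)^{O(t)}$.*

The condition on $G$ can be made local. Call $v$ a *core* vertex if every sample occupies it. Each CCS other than $V$ lies in a component $K$ of the non-core vertices. Contracting each component of $V\setminus K$ to one core vertex preserves contiguity and the CCSs inside $K$. For the bound $(np)^{O(t)}$, it is therefore enough that each of these contracted graphs excludes $K_{2,t}$.

## 3 Limits of counting

Neither the excluded minor nor contiguity can be dropped, and the exponent must grow linearly with $t$.

**Theorem 2.** *Consider the one-sided Fisher test at a fixed rational level $\alpha\in(0,1/2)$.*

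1. *For contiguous data on the graphs $K_{2,r}$, DETECTION is NP-hard and THRESHOLD is #P-hard.*
2. *The same holds for arbitrary data on the stars $K_{1,r}$.*
3. *Under the Exponential Time Hypothesis (ETH), neither problem can be solved in time $f(t)(np)^{o(t)}$ for contiguous data on $K_{2,t}$-minor-free graphs, for any computable $f$.*

The reductions use graphs made of parallel paths, whose CCSs behave like boxes anchored at the origin. The encoding of cliques by such boxes follows work on discrepancy [Giannopoulos et al., 2012] and on hypervolumes [Bringmann and Friedrich, 2013]. Obtaining contiguity from one vertex shared by all samples is a device of Eiben and Kanj [2017]. The counting half of part 2 is essentially the known hardness of counting closed itemsets.

**Theorem 3.** *Let $\mathcal G$ be a minor-closed class of graphs. For the test and level of Theorem 2, the complexity of both problems on the connected graphs of $\mathcal G$ is as follows. "Hard" means NP-hard for DETECTION and #P-hard for THRESHOLD.*

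| Class $\mathcal G$ | Arbitrary data | Contiguous data |
|---|---|---|
| Excludes some $K_{1,t}$ | polynomial, by enumeration | polynomial, by enumeration |
| Contains all stars, excludes some $K_{2,t}$ | hard | polynomial, although $k_0$ can be $2^{p-1}$ with $n=O(p)$ |
| Contains all $K_{2,t}$ | hard | hard |

## 4 Discussion

On contiguous data, the cost of Tarone's procedure can be bounded in terms of the largest $K_{2,t}$ minor, however many hypotheses are testable. The method has two by-products under the assumptions of Theorem 1. First, $\Phi$ gives the smallest p-value over $\mathcal C$, which is what a permutation-based correction needs from each permutation. Second, restricting the count to CCSs through two given vertices solves the minimum-color path problem of Eiben and Kanj [2017] in time $(np)^{O(t)}$.

These results are theoretical, and we have not implemented the algorithms. Plasmids and fragmented assemblies can break contiguity, and repeats can make $t$ large, so we claim no speed-up on real data. We also leave open whether a single algorithm can achieve time $f(t)\,p^{O(1)}n^{O(t)}$.

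## S-1 Proofs

### S-1.1 Lemma 1: a shattered set gives a minor

A family of subsets of $\{1,\dots,n\}$ that shatters no set of size $t$ has at most $\sum_{j<t}\binom nj\le(n+1)^{t-1}$ members [Sauer, 1972]. Suppose then that our family shatters a set $M$ of $t$ indices.

The empty subset of $M$ is realized, so $s\notin W_i$ for $i\in M$. For each $i\in M$, the singleton $\{i\}$ is realized by some $S_i$. Follow a path in $S_i$ from $s$ to $W_i$, and stop at its first vertex $u_i$ in $W_i$. Then $u_i\notin\{s,w\}$, and $u_i\notin W_j$ for $j\in M\setminus\{i\}$. In particular the $u_i$ are distinct.

Let $X$ be the union of these paths, each without its last vertex. It is connected and avoids every $W_i$ with $i\in M$. Next, take for each $i\in M$ a path from $w$ to $u_i$ in $W_i$, and let $Y$ be the union of these paths, each without its last vertex. It is connected, disjoint from $X$, and contains no $u_j$. Every $u_i$ is adjacent to both $X$ and $Y$. This is a $K_{2,t}$ minor, a contradiction. ∎

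### S-1.2 Lemma 2: the three operations

By contiguity, for every $D\subseteq V$,
$$i\in\mathcal I(D)\setminus\partial D\ \Longrightarrow\ V_i\subseteq D.\tag{3}$$
This applies to all samples of $J^+\setminus\partial D$, because $J^+\subseteq\mathcal I(D)\cup\partial D$.

**Union.** Let $D=D_1\cup D_2$. Then $Ne(D)=Ne(D_1)\cup Ne(D_2)$ and $E(D)=E(D_1)\sqcup E(D_2)$. Partial solutions on $(D,A)$ therefore correspond to pairs of partial solutions, with $J=J_1\cup J_2$ and $J^+=J_1^+\cup J_2^+$.

By (3), a sample of $J_j^+\setminus\partial D_j$ belongs neither to $\partial D$ nor to $J^+_{3-j}$. Hence
$$J^+\setminus\partial D=(J_1^+\setminus\partial D_1)\sqcup(J_2^+\setminus\partial D_2),$$
and likewise for $J$. The components of $\Gamma$ that avoid $A$ are exactly those of $\Gamma_1$ and $\Gamma_2$ that avoid $A$. So the combined solution is valid if and only if both parts are. The weights multiply, and the signature is $(\pi_1\vee\pi_2,\ T_1\cup T_2,\ U_1\cup U_2)$, where $\vee$ merges overlapping blocks.

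**Insertion.** We have $Ne(D')\subseteq Ne(D)\cup\{v\}$, and $E(D)\setminus E(D')$ consists of the edges from $v$ to $Ne(D)$. A partial solution on $(D,A)$ is thus given by:

- the set $\varepsilon=R\cap\{v\}$;
- a set $F_v$ of edges from $v$ to $Ne(D)$, each with exactly one end in $A\cup\varepsilon$;
- a partial solution $(R',F')$ on $(D',(A\cup\varepsilon)\cap Ne(D'))$, with signature $(\pi',T',U')$.

Put
$$\hat T=T'\cup\mathcal I(A\cup\varepsilon),\qquad\hat U=U'\cup\mathcal I(A\cup\varepsilon\cup V(F_v)).$$
Let $\hat\pi$ be the partition of $A\cup\varepsilon$ generated by $\pi'$ and the edges between $\varepsilon$ and $A$. By (3), the set $J'^+\setminus\partial D'$ is disjoint from $\hat U\cup\partial D$. Moreover,
$$J=(J'\setminus\partial D')\sqcup\hat T,\qquad J^+=(J'^+\setminus\partial D')\sqcup\hat U.\tag{4}$$
So the solution is valid if and only if $(R',F')$ is valid, $\{v\}$ is not a block of $\hat\pi$, and $\hat T\setminus\partial D=\hat U\setminus\partial D$. Its signature is $(\hat\pi|_A,\ \hat T\cap\partial D,\ \hat U\cap\partial D)$. Its weight is that of $(R',F')$ times $(-1)^{|F_v|}z^{\hat T\setminus\partial D}$.

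**Completion.** Use the same decomposition with $A=\emptyset$ and $\varepsilon=\{v\}$. The set $S=R'\cup\{v\}$ is connected exactly when $(R',F')$ satisfies (V1). By (4), $J^+=J$ exactly when $(R',F')$ satisfies (V2) and $\hat T=\hat U$. The required sum is therefore obtained by multiplying each entry by $(-1)^{|F_v|}z^{\hat T}$, and summing over the entries and sets $F_v$ with $\hat T=\hat U$. ∎

A union processes each pair of entries once. The other two operations process each entry once per choice of $F_v$, and there are at most $2^{|Ne(D)|}$ choices.

### S-1.3 Lemma 3: extendable partitions have few signatures

If $A=\emptyset$, the only valid partial solution is $R=F=\emptyset$. Otherwise fix $s\in A$. Let $S$ be as in Definition 3, with nonempty covering sets $H_1,\dots,H_{h'}$, where $h'\le h$. Put $O=S\setminus D$, and call $R\subseteq D$ *good* if $O\cup R$ is connected.

**Valid solutions give good sets.** Let $(R,F)$ be valid with partition $\pi$. By (V1), each vertex of $R$ is joined within $\Gamma$ to $A\subseteq O$. Any two vertices of $O$ are joined by a path in $S$. Each passage of this path through $D$ links two vertices in the same block of $\pi$, so it can be rerouted through $\Gamma$. Hence $R$ is good. The set $R^+=R\cup(V(F)\cap D)$ is also good, since each added vertex has a neighbor in $R\cup A$.

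Let $M=\partial D\setminus\mathcal I(A)$. Then
$$T=\mathcal I(A)\cup(\mathcal I(R)\cap M),\qquad U=\mathcal I(A)\cup\mathcal I(V(F)\cap Ne(D))\cup(\mathcal I(R^+)\cap M).$$
There are at most $2^{|Ne(D)|}$ choices for $V(F)\cap Ne(D)$. It remains to show that $\mathcal I(R)\cap M$ takes at most $(n+1)^{h(t-1)}$ values over good sets $R$.

**Good sets have few patterns.** For $i\in M$ and $j\le h'$, let $W_{i,j}$ be the component of $H_j\cup(V_i\cap D)$ containing $H_j$. The set $V_i$ is connected, meets $Ne(D)$ and avoids $A$. Each component of $V_i\cap D$ therefore has a neighbor in $Ne(D)\setminus A$, and so lies in some $W_{i,j}$. Also, $O$ avoids every $W_{i,j}$, and $R$ avoids every $H_j$. Thus
$$i\in\mathcal I(R)\iff O\cup R\text{ meets }W_{i,j}\text{ for some }j.$$
For fixed $j$, apply Lemma 1 to the connected sets $O\cup R$, with any $w\in H_j$. The set of $i\in M$ such that $O\cup R$ meets $W_{i,j}$ takes at most $(n+1)^{t-1}$ values. Taking the product over $j$ proves the bound. ∎

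### S-1.4 Lemma 4: boundaries are small

Consider a chain of calls $V=D_0\supset D_1\supset\dots\supset D_q=D$. Here $v_0=s$, and $D_{j+1}$ is a component of $D_j\setminus\{v_j\}$. For $j\ge1$, the vertex $v_j$ is adjacent to the pivot $x_j\in Ne(D_j)\subseteq\{v_0,\dots,v_{j-1}\}$.

**Part 1.** If $q=1$, then $Ne(D)=\{s\}$. Otherwise let $W=\{x_1,\dots,x_{q-1}\}$. It contains $x_1=s$, and each of its other vertices is adjacent to an older vertex of $W$. So $W$ is connected, and it is disjoint from $D$. Every vertex of $Ne(D)\setminus W$ is adjacent to both $W$ and $D$, so there are at most $t-1$ of them.

Now let $u,u'\in Ne(D)\cap W$, with $u$ older than $u'=x_j$. Then $u$ was removed before the call on $D_j$, and it has a neighbor in $D\subseteq D_j$. So $u\in Ne(D_j)$, and $u'$ was preferred to the older vertex $u$. This is impossible under Rule 1. Under Rule 2 it forces $u\in A$ and $u'\notin A$, because a boundary vertex keeps its status along the chain. Among three such vertices, the middle one would be both in and outside $A$. Hence $|Ne(D)\cap W|\le2$.

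**Part 2.** We construct connected or empty sets $H_j\subseteq\{v_0,\dots,v_j\}\setminus S$ containing $(Ne(D_j)\cup\{v_j\})\setminus S$. Start with $H_0=\emptyset$. For $j\ge1$, we have $Ne(D_j)\subseteq Ne(D_{j-1})\cup\{v_{j-1}\}$, so $Ne(D_j)\setminus S\subseteq H_{j-1}$.

If $Ne(D_j)\setminus S$ is empty, take $H_j=\{v_j\}\setminus S$. Otherwise Rule 2 chooses $x_j\in H_{j-1}$, and we take $H_j=H_{j-1}\cup(\{v_j\}\setminus S)$, which is connected. In both cases $H_j$ avoids $S$ and $D_j\setminus\{v_j\}$. ∎

### S-1.5 Theorem 1: correctness and running time

We may assume $t\le p$. All coefficients are computed modulo $p2^n+1$, which determines the final counts because $|\mathcal C|\le p2^n$.

Every region used is a union of components of some $D\setminus\{v\}$. It has at most $t+2$ neighbors by Lemma 4. A pruned table therefore has at most $(t+2)^{t+2}B_h$ entries.

To perform completion at $(D,v)$, we run lines 4–7 of Algorithm 1 with $A=\emptyset$ and $\varepsilon=\{v\}$, and apply part 3 of Lemma 2.

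**Pruning.** By Lemma 2 and induction, each computed table sums over those valid partial solutions none of whose restrictions was deleted along the way. Completion thus sums over the marked subgraphs $(S,F)$ with $v\in S\subseteq D$ none of whose restrictions was deleted. The regions involved avoid $v$, so none contains $S$. By Lemma 3, completion is exact if every such $S$ satisfies the covering condition of Definition 3 on each region it uses.

**Rule 1.** Take $h=t+2$. The covering condition holds with singletons. The sets $D$ do not depend on $A$, and the pairs $(D,v)$ form a tree with $p$ nodes, rooted at $(V,s)$. A connected subset of $D$ that avoids $v$ lies in a single child. Each nonempty connected $S$ therefore satisfies $v\in S\subseteq D$ at exactly one node. By (2), the sum of the completions over all nodes is $\Phi$.

To build the tree, run a breadth-first search from $s$ that scans neighbors in increasing order. The first vertex of $D$ to be discovered is the lowest-numbered neighbor in $D$ of the first scanned vertex of $Ne(D)$. By induction, ages agree with the search order and this vertex is $v$. Hence $D$ is the component of $v$ among the vertices that do not precede $v$.

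Each edge joins $v$ to $Ne(D)$ at some node, so $|E|\le(t+1)p$. Inserting the vertices in reverse order into a union–find structure gives the tree and its boundaries in time $t^{O(1)}\tilde O(p)$. There are $2^{O(t)}p$ table operations, on tables of size $n^{O(t^2)}$. The total time is $\tilde O(p)\,n^{O(t^2)}$.

**Rule 2.** Take $h=1$ and complete only at $(V,s)$. The covering condition is part 2 of Lemma 4. A call is determined by an ordered list of at most $t+1$ boundary vertices, the subset $A$ of that list, and one vertex of $D$. There are $p^{O(t)}$ calls, and tables have size $(nt)^{O(t)}$. We obtain the sum of $z^{\mathcal I(S)}$ over the CCSs containing $s$ in time $(np)^{O(t)}$.

More generally, let $P\ni s$ and $Q$ be disjoint vertex sets. Skip $\varepsilon=\emptyset$ when $v\in P$, and skip $\varepsilon=\{v\}$ when $v\in Q$. This only removes partial solutions, so the bounds and the pruning argument still hold. The result is
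$$\Phi_{P,Q}=\sum_{S\in\mathcal C,\ P\subseteq S,\ S\cap Q=\emptyset}z^{\mathcal I(S)}.$$
Grouping the CCSs by their lowest-numbered vertex gives $\Phi=\sum_s\Phi_{\{s\},\{v:\,v<s\}}$.

**Listing.** Once $k_0$ is known, $\Phi_{P,Q}$ tells whether some significant CCS contains $P$ and avoids $Q$. For each $s$, start from $P=\{s\}$ and $Q=\{v:v<s\}$. Assign the remaining vertices in turn to $P$ or $Q$, entering only the branches that contain a significant CCS. Each significant CCS is output once, with $O(p)$ evaluations between outputs. ∎

### S-1.6 Theorem 2: lower bounds

We use three known results.

- Unweighted Max-Cut is NP-hard [Garey et al., 1976].
- Counting vertex covers is #P-hard [Valiant, 1979].
- Under ETH, $\kappa$-Clique on $N$ vertices has no $f(\kappa)N^{o(\kappa)}$-time algorithm [Chen et al., 2006].

Below, $G'$ denotes the input graph of these problems, and $[\cdot]$ is the indicator of a condition.

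**The graph.** Join two vertices $s$ and $c$ by $r$ internally disjoint paths. Path $j$ has inner vertices $v_{j,1},\dots,v_{j,N_j}$, listed from $s$. This graph has cycle rank $r-1$, whereas $K_{2,r+1}$ has cycle rank $r$, so it has no $K_{2,r+1}$ minor. If all $N_j=1$, it is $K_{2,r}$.

For $\theta$ in the box $\prod_j\{0,\dots,N_j\}$, a sample of *type* $\theta$ occupies $c$ and the vertices $v_{j,l}$ with $l>\theta_j$. Unspecified coordinates of a type are equal to $N_j$. A *full* sample occupies $V$. Both kinds are contiguous. For $\ell$ in the box, let $S_\ell=\{s\}\cup\{v_{j,l}:l\le\ell_j\}$. Then $S_\ell$ misses a sample of type $\theta$ exactly when $\ell\le\theta$ coordinatewise.

All samples occupy $c$, so the only CCS containing $c$ is $V$. Patterns increase along each path, so a CCS containing an inner vertex also contains its predecessor. Every CCS other than $V$ is therefore some $S_\ell$.

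**DETECTION.** Let $g(\ell)=\sum_\theta\gamma_\theta[\ell\le\theta]$, with integer coefficients. Create $\gamma_\theta$ controls of type $\theta$ if $\gamma_\theta>0$, and $|\gamma_\theta|$ cases of that type if $\gamma_\theta<0$. Add full samples until cases and controls are equally numerous, giving $n'\ge2$ samples. Then replicate every sample $L=2n'(p+\lceil\ln(1/\alpha)\rceil)$ times. We get $a-b=Lg(\ell)$ for $S_\ell$, and $a=b$ for $V$.

If $g\le0$ everywhere, every CCS has $a\le b$. The null distribution is symmetric about $(a+b)/2$, so every p-value is at least $1/2>\alpha$.

If $g(\ell)\ge1$ for some $\ell$, the closure $S$ of $S_\ell$ has $a-b\ge L$ and $a+b\le Ln'$. The inequality of Hoeffding [1963] for sampling without replacement gives
$$p(S)\le\exp\left(-\frac{(a-b)^2}{2(a+b)}\right)\le e^{-L/(2n')}\le\alpha2^{-p}\le\alpha/k_0,$$
since $k_0\le|\mathcal C|\le2^p$. So DETECTION decides whether $\max g\ge1$.

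For Max-Cut with target $\kappa$, take one path with $N_j=1$ for each vertex of $G'$. With $u_j=[\ell_j\le0]$, let
$$g=1-\kappa+\sum_{jj'\in E(G')}(u_j+u_{j'}-2u_ju_{j'}).$$
This proves NP-hardness in part 1.

For $\kappa$-Clique on the vertex set $\{0,\dots,N\}$, take $\kappa$ paths with $N_j=N$, and let
$$g=1-\sum_{j<j'}\ \sum_{(u,u'):\,uu'\notin E(G')}[\ell_j=u]\,[\ell_{j'}=u'].$$
The inner sum includes $u=u'$. Substituting $[\ell_j=u]=[\ell_j\le u]-[\ell_j\le u-1]$ puts $g$ in the required form, with $\sum|\gamma_\theta|=O(\kappa^2N^2)$. The instance has size $(\kappa N)^{O(1)}$ and $t=\kappa+1$. This proves part 3 for DETECTION.

**THRESHOLD.** Let $\Theta$ be a list of vectors in $\prod_{j=1}^r\{0,\dots,N_j\}$. Let $\nu$ be the number of $\ell$ in this box such that $\ell\not\le\theta$ for all $\theta\in\Theta$. We show that $\nu$ can be recovered from $k_0$.

Add a path numbered 0 with $N_0=1$, and put $L=p+\lceil\log_2(1/\alpha)\rceil$. Create:

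- one sample of type $(0,\theta)$ for each $\theta\in\Theta$;
- for each $j\ge1$ and $0\le u<N_j$, one sample whose type has $\theta_j=u$;
- $L$ samples occupying only $c$;
- $L$ or $L+1$ full samples, so that $n$ is even.

Declare any half of the samples to be cases.

Consider $S_{(\ell_0,\ell)}$. Adding $c$, or the next vertex of a path $j\ge1$, always brings a new sample. When $\ell_0=0$, adding $v_{0,1}$ brings a new sample exactly when $\ell\le\theta$ for some $\theta\in\Theta$. There are thus $2\prod_{j\ge1}(N_j+1)-\nu$ CCSs other than $V$. By (1), each has $p^*\le2^{-L}\le\alpha2^{-p}$, whereas $p^*(V)=1$. So $m(k)=|\mathcal C|-1$ for all $k\le2^p$, and
$$k_0=2\prod_{j\ge1}(N_j+1)-\nu.$$

Take $N_j=1$ for each vertex $j$ of $G'$, and one vector with $\theta_j=\theta_{j'}=0$ for each edge $jj'$. Then $\nu$ is the number of vertex covers of $G'$. This proves #P-hardness in part 1.

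For $\kappa$-Clique on $\{0,\dots,N\}$, use $\kappa$ pairs of coordinates $(\ell_j,\ell_j')\in\{0,\dots,N\}^2$. Put the following vectors in $\Theta$:

- for each $j$ and $0\le u<N$, the vector whose $j$-th pair is $(u,N-1-u)$;
- for each $j<j'$ and each $(u,u')$ with $uu'\notin E(G')$, including $u=u'$, the vector whose pairs $j$ and $j'$ are $(u,N-u)$ and $(u',N-u')$.

A point lies below no vector of the first kind exactly when $\ell_j+\ell_j'\ge N$ for all $j$. Call $j$ *tight* if equality holds. Such a point lies below no vector of the second kind exactly when the values $\ell_j$ at tight indices are distinct and pairwise adjacent. Writing $q_i$ for the number of ordered $i$-cliques, we get
$$\nu_\kappa=\sum_{i=0}^\kappa\binom\kappa i\left(\frac{N(N+1)}2\right)^{\kappa-i}q_i.$$
This system is triangular with unit diagonal, so $\nu_1,\dots,\nu_\kappa$ determine $q_\kappa$. Each instance has size $(\kappa N)^{O(1)}$ and no $K_{2,2\kappa+2}$ minor. This proves part 3 for THRESHOLD.

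**Stars.** In the two instances with all $N_j=1$, delete $c$. The graph becomes a star. Every CCS still contains $s$, so it is some $S_\ell$, and the patterns of these sets are unchanged. In the THRESHOLD instance, the same sets $S_\ell$ are closed. Both reductions therefore remain valid, which proves part 2. ∎

### S-1.7 Theorem 3: the classification

The hard entries follow from Theorem 2. The polynomial entry of the middle row follows from Theorem 1, and the star of Section 2.1 has $k_0=2^{p-1}$ and $n=O(p)$.

For the first row, let $G$ have no $K_{1,t}$ minor, and add a vertex $w$ adjacent to all of $V$. Deleting any vertex from $K_{2,t+1}$ leaves a graph containing $K_{1,t}$, so the new graph has no $K_{2,t+1}$ minor. The sets $V_i\cup\{w\}$ are connected, whatever the data. By Lemma 1, the connected subsets of $V$ through a given vertex have at most $(n+1)^t$ patterns. Hence $|\mathcal C|\le p(n+1)^t$.

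Every CCS is reached from the closure of one of its vertices by repeatedly adding a neighbor and taking the closure. So $\mathcal C$ can be listed, and both problems solved, in polynomial time. ∎
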